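\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indic}[1]{\mathbb{I}\{#1\}}

\title{Shortfall Risk Regression from Weighted Least Squares:\\ The Optimal Rate is $T^{-5/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramaswamy and Prashanth minimize the utility-based shortfall risk (UBSR) of the squared error by bisection. Their optimization error is $O(2^{-T})$ after $T$ calls to a learner for a transformed loss. We determine what remains of this guarantee when the learner can only solve weighted least-squares problems. For their class of norm-bounded linear models, and any utility with a kink at the threshold, the optimal error of a deterministic reduction is $\Theta(T^{-5/2})$. This covers every expectile above the mean. The lower bound allows arbitrary adaptive weights and targets. The upper bound is independent of the sample size and the dimension, and improves on the $O(T^{-2})$ rate of accelerated primal-dual methods. We also show that the improvement is impossible without reweighting. For an $\ell_p$ ball of parameters with $p\ge2$, the optimal error is $\Theta(T^{-2-1/p})$.
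\end{abstract}

\section{Introduction}
A regression model with a small average error may still make large errors too often. Utility-based shortfall risk (UBSR) \cite{FS} addresses this by passing the errors through a convex utility $\ell$. The expectiles \cite{NP} are a basic example, with a utility made of two linear pieces.

Ramaswamy and Prashanth \cite{RP} reduce UBSR minimization to expected loss minimization. Their algorithm bisects on a threshold $t$, and at each step asks a black-box learner to minimize the mean of $\ell((y-\hat y)^2-t)$. After $T$ steps, the excess UBSR is $O(2^{-T})$ plus terms due to the learner and to sampling (their Theorem 4). They apply this to linear models with bounded inputs and bounded parameters (their Corollary 1).

This reduction requires a learner that accepts a new loss function. Many regression solvers accept only sample weights and targets. Since the underlying error is the squared error, it is natural to ask whether the guarantee extends to such solvers, and if not, how close one can come.

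Our main contribution is to answer this question up to constant factors. Take the linear models of \cite{RP} with the Euclidean norm, and a utility with a kink at the threshold. Then $\Theta(\varepsilon^{-2/5})$ weighted least-squares fits are necessary and sufficient for a deterministic reduction to reach excess UBSR $\varepsilon$. Thus the transformed loss saves exponentially many calls. The error $T^{-5/2}$ is the product of the accelerated rate $T^{-2}$ and the average regret $T^{-1/2}$ of online learning over the model class. Our algorithm gains the second factor by running an online learner that predicts which examples should lose weight.

We also prove two complementary lower bounds. With unweighted fits, the error is $\Omega(T^{-2})$. With weighted fits, the $\Omega(T^{-5/2})$ bound extends to randomized reductions as soon as the solver is allowed any fixed positive error.

\paragraph{Related work.}
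The bisection scheme of \cite{RP} builds on a reduction for non-linear classification metrics \cite{Nar}. Stochastic gradient methods for UBSR are studied in \cite{Heg,Gup}. They require gradients of the model, and the cost is measured in samples.

An unweighted fit is a projection onto the model class. Accelerated primal-dual methods for strongly convex problems \cite{Nes,CP} therefore give error $O(T^{-2})$. This is the best earlier dimension-free bound that we know for our problem. Lan and Zhang \cite{LZ} obtain the same rate for strongly convex, structured non-smooth risk-averse optimization, and prove it optimal in their model of distributed computation.

For $\ell_1$, $\ell_p$ and $\ell_\infty$ regression, reweighting leads to numbers of solves that grow as small powers of the sample size or the dimension \cite{CKMST,EV,AKPS,JLS}. The lower bounds of \cite{Ball,ABJS} concern ball and proximal oracles for general convex functions. They do not cover algorithms that choose a weight for each example.

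Several ideas below are borrowed. The lower bound uses a resisting oracle \cite{NY} and the vertex argument of Beck and Fiala \cite{BF}. The algorithm uses momentum with a gradually shrinking smoothing parameter \cite{Nes,TD}, changes the weights of examples that overshoot as in \cite{CKMST,EV}, and runs a variant of the $p$-norm online learner \cite{GLS}. To our knowledge, the hard instance and the use of an online learner to control the overshoots are new.

Section \ref{sec:model} defines UBSR and the oracle model. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:opt} presents the algorithm and its guarantee. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{Shortfall risk and least-squares reductions}\label{sec:model}
For a convex, strictly increasing $\ell:\R\to\R$ and a level $\lambda$ in its range, the UBSR of a loss $Z$ is
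\[
SR_\lambda(Z)=\inf\{t:\mathbb E\,\ell(Z-t)\le\lambda\}.
\]
Translating the argument and the value of $\ell$ changes UBSR by a constant, so we take $\lambda=\ell(0)=0$. Our losses lie in $[0,4]$, and hence only the values of $\ell$ on $[-4,4]$ matter. After rescaling $\ell$ and extending it affinely outside this interval, the following holds without loss of generality.

\medskip\noindent\textbf{(A1)} The utility $\ell$ is convex, $\ell(0)=0$, and all its slopes lie in $[1,\kappa]$ for some $\kappa\ge1$.

\medskip\noindent The lower bounds need one more assumption.

\medskip\noindent\textbf{(A2)} The utility has a kink at the threshold: $\omega:=(\ell'_+(0)-\ell'_-(0))/\kappa>0$.

\medskip\noindent The expectile utility $\ell(z)=\max(z,\kappa z)$ with $\kappa>1$ satisfies both, with $\omega=1-1/\kappa$.

For $u,v\in\R^n$, let $\ip uv=\frac1n\sum_iu_iv_i$, $\|u\|^2=\ip uu$ and $\|u\|_1=\frac1n\sum_i|u_i|$. Products and squares of vectors are entrywise. The usual $\ell_p$ norm on $\R^d$ is written $|\cdot|_p$.

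Fix $p\in[2,\infty]$ and let $1/p+1/q=1$. An \emph{instance} consists of labels $y\in[-1,1]^n$ and a matrix $X\in\R^{n\times d}$ whose rows satisfy $|x_i|_q\le1$. The class of prediction vectors is
\[
\H=\{X\theta:|\theta|_p\le1\}\subseteq[-1,1]^n .
\]
The case $p=2$ is the class of \cite[Corollary 1]{RP} with unit Euclidean bounds. It also covers unit balls of reproducing kernel Hilbert spaces whose kernels are bounded by one. Put
\[
\Phi_t(f)=\frac1n\sum_{i=1}^n\ell\big((y_i-f_i)^2-t\big).
\]
The UBSR $R(f)$ of the squared errors of $f$ on the sample is the root of $t\mapsto\Phi_t(f)$. We write $R^*=\min_{f\in\H}R(f)$. By (A1), for every $\delta\ge0$,
\begin{equation}\label{eq:root}
\Phi_t(f)\le\delta\ \Rightarrow\ R(f)\le t+\delta,\qquad
\Phi_t(f)\ge\delta\ \Rightarrow\ R(f)\ge t+\delta/\kappa .
\end{equation}

\begin{defn}
A \emph{least-squares reduction} knows $\ell,p,n,d$ and $y$, and accesses $X$ only through an oracle. In each call it chooses weights $w\in[0,\infty)^n$ and targets $u\in\R^n$. The oracle returns a minimizer $\theta$ of $\ip w{(u-X\theta)^2}$ over $|\theta|_p\le1$, together with $X\theta$. At the end the reduction outputs some $\hat\theta\in\R^d$, and its \emph{error} is $R(X\hat\theta)-R^*$.
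\end{defn}

Computation between calls is unrestricted. Allowing the output to be a randomized model, as in \cite{RP}, would not help: by Jensen's inequality, a mixture of linear models is no better than its mean. Given an exact minimizer of $\Phi_t$ in place of our oracle, bisection has error $O(2^{-T})$ in this setting.

\section{Lower bounds}\label{sec:lower}
To discuss inexact solvers, we rescale the weights of each query so that $w_i\le1$ and $|w_iu_i|\le1$ for all $i$. An oracle is \emph{$\rho$-accurate} if its answers are feasible and have objective value within $\rho$ of the minimum.

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). Let $T\ge1$, $d=T+1$ and $\varepsilon_T=10^{-4}\,\omega^2\,d^{-2-1/p}$.
\begin{enumerate}
\item[(a)] Let $n\ge10^6\omega^{-2}d^{4+2/p}$. Every deterministic reduction making $T$ calls to an exact oracle has error at least $\varepsilon_T$ on some $n\times d$ instance.
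\item[(b)] Let $\rho>0$. For every randomized reduction making $T$ calls, there are an instance and a $\rho$-accurate oracle for which the error is at least $\varepsilon_T$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

The instance is a chain in which consecutive parameters are linked by two groups of examples. Many examples respond weakly to the difference of the two parameters, and a few respond strongly to their sum. The two effects cancel in the least-squares objective, so a call reveals only one new parameter. Because of the kink, UBSR is dominated by the first group, and a good model must be correct along the whole chain.

\begin{theorem}\label{thm:unweighted}
Assume (A1) and (A2). For every $p\in[2,\infty]$, every deterministic reduction making $T$ exact calls, all with $w=\one$, has error at least $10^{-4}\omega^2(T+1)^{-2}$ on some instance.
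\end{theorem}
\begin{proof}See Section \ref{pf:unweighted}.\end{proof}

\begin{remark}
Some non-smoothness is needed for these bounds. If $\ell'$ is Lipschitz, then $\Phi_t$ is smooth and strongly convex on $\H$, and projected gradient descent converges geometrically using unweighted calls.
\end{remark}

\section{UBSR optimization at the optimal rate}\label{sec:opt}

\subsection{A separable subproblem}
Up to an additive constant and an arbitrarily small interpolation error, $\Phi_t$ has the form
\begin{equation}\label{eq:F}
F(f)=Q(f)+\frac1n\sum_{i,j}\nu_{ij}|f_i-\xi_j|,\qquad Q(f)=\|f\|^2+\ip\phi f .
\end{equation}
Here the $\xi_j$ are finitely many knots, $\nu_{ij}\ge0$, $\sum_j\nu_{ij}\le L$ and $|\phi_i|\le L$, with $L=4\kappa\ge4$. This is verified in Section \ref{pf:upper}. Let $f^*$ minimize $F$ over $\H$. Strong convexity gives
\begin{equation}\label{eq:growth}
F(f)-F(f^*)\ge\|f-f^*\|^2\qquad\text{for all } f\in\H .
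\end{equation}

We smooth each term $(i,j)$ of \eqref{eq:F} with its own \emph{width} $c>0$, using the Huber function
\begin{equation}\label{eq:huber}
H_c(r)=\max_{|\sigma|\le1}\Big\{\sigma r+\frac c2(1-\sigma^2)\Big\}
=\begin{cases}r^2/(2c)+c/2,&|r|\le c,\\ |r|,&|r|\ge c.\end{cases}
\end{equation}
This function is jointly convex in $(r,c)$, and it is non-decreasing and $\frac12$-Lipschitz in $c$. Its derivative $H_c'(r)$ is $r/c$ clipped to $[-1,1]$, and equals the maximizer in \eqref{eq:huber}.

\subsection{Reweighting guided by an online learner}
For a step size $\tau\in(0,\frac12]$, define
\begin{equation}\label{eq:param}
h=4L\tau^{1/p},\qquad c_0=4L\tau^2,\qquad \mu=12\tau^2h,\qquad \Lambda=L\mu=48L^2\tau^{2+1/p}.
\end{equation}
Note that $c_0\le\tau h$. A \emph{state} is a triple $(f,v,c)$ consisting of a model $f\in\H$, a momentum vector $v\in\R^n$, and widths $c_{ij}\in(0,2c_0]$.

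Terms of width at least $c_0$ are linearized, as in accelerated gradient descent. This alone would give accuracy of order $\tau^2$. Narrower terms enter the fit as quadratics with large weights. Such a weight is harmful when $f^*_i$ is far from the knot. To detect this, we maintain an online prediction $g$ of $f^*$, and widen the terms of every example on which $g$ and $f$ differ by more than $h$. The prediction is trained on these examples and on the terms whose residual greatly exceeds their width.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Minimizing $F$ by weighted least squares.
\smallskip\hrule\smallskip
\noindent Start from $f=v=0$ and $c_{ij}=2L$. Run one \emph{stage} for each $\tau=2^{-1},\dots,2^{-m}$, and return $f$.

\smallskip\noindent A stage sets $c_{ij}\leftarrow\min\{c_{ij},2c_0\}$ and $\Sigma=0\in\R^n$, and then repeats the following \emph{round} $97/\tau$ times.
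\begin{enumerate}
\item \emph{Predict.} Call the oracle with unit weights and targets $(1+\|\Sigma\|_1)\Sigma/\tau$. Let $\bar g\in\H$ be the fitted vector, and put $g=\ip\Sigma{\bar g}^{q-1}\bar g$, with $0^0=1$.

\item \emph{Widen.} Put $S_i=\operatorname{sign}(f_i-g_i)\,\indic{|f_i-g_i|>h}$ and
\[
\tilde c_{ij}=\max\big\{c_{ij},\ \min\{|f_i-\xi_j|,c_0\},\ c_0|S_i|\big\}.
\]
Call the term $(i,j)$ \emph{narrow} if $\tilde c_{ij}<c_0$, and \emph{wide} otherwise.

\item \emph{Fit.} Put $\bar f=(1-\tau)f+\tau v$. Call the oracle to find the minimizer $f'$ over $z\in\H$ of
\[
Q(z)+\frac{1-\tau}{\tau^2}\|z-\bar f\|^2
+\frac1n\sum_{\text{narrow}}\nu_{ij}\frac{(z_i-\xi_j)^2}{2\tilde c_{ij}}
+\frac1n\sum_{\text{wide}}\nu_{ij}H'_{\tilde c_{ij}}(\bar f_i-\xi_j)\,z_i .
\]
Put $\hat v=f+(f'-f)/\tau$ and $v'=(1-\tau)\hat v+\tau f'$.

\item \emph{Update the widths.} For each term, omitting the indices $ij$, let $s=(f'_i-\xi_j)/\tilde c$ if it is narrow, and $s=H'_{\tilde c}(\bar f_i-\xi_j)$ if it is wide. Let $\sigma$ be $s$ clipped to $[-1,1]$. Define the \emph{overshoot} $e=s-\sigma$, and put $\hat c=\min\{(1+|e|)\tilde c,\,2c_0\}$ and
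\[
c'=\begin{cases}(1-\tau)\tilde c&\text{if }\tilde c\,(1-|\sigma|)\ge3\mu\quad\text{(shrink)},\\[2pt]
\big(\frac{1-\tau}{\hat c}+\frac{\tau}{2c_0}\big)^{-1}&\text{otherwise}\quad\text{(grow)}.\end{cases}
\]
Let $\bar e=e\,\indic{\tilde c\,|e|>3\tau h}$.

\item \emph{Take a damped step.} Put $E_i=\sum_j\nu_{ij}\bar e_{ij}+(8L^2\tau/h)S_i$ and $\alpha=\min\{1,\Lambda\tau^{-1/p}/\|E\|_1\}$, with $\alpha=1$ if $E=0$. Update
\[
(f,v,c)\leftarrow(1-\alpha)(f,v,c)+\alpha(f',v',c'),\qquad \Sigma\leftarrow\Sigma+\alpha\tau E/\Lambda .
\]
\end{enumerate}
At the end of the stage, replace the state by the average of the states at which its rounds began, with weights proportional to the values of $\alpha$ in those rounds.
\smallskip\hrule\medskip

The objective in step 3 is a separable, strictly convex quadratic in $z$, so one call minimizes it. The model $f$ is always a convex combination of $0$ and oracle answers, so a feasible parameter for it is known.

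\subsection{Algorithm analysis}
\begin{theorem}\label{thm:sep}
With $m$ stages, Algorithm 1 makes at most $388\cdot2^m$ calls and returns $f\in\H$ with
\[
F(f)-F(f^*)\le768\,L^2\,2^{-m(2+1/p)}.
\]
\end{theorem}
\begin{proof}See Section \ref{pf:sep}.\end{proof}

A search over the threshold, with gradually increasing accuracy, transfers this bound to UBSR without a logarithmic loss.

\begin{theorem}\label{thm:upper}
Assume (A1), and let $\varepsilon\in(0,1]$. There is a deterministic reduction that, on every instance, returns a feasible model with error at most $\varepsilon$ after at most $C(\kappa^2/\varepsilon)^{1/(2+1/p)}$ exact calls. Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

By Theorems \ref{thm:lower} and \ref{thm:upper}, the optimal worst-case error under (A1) and (A2) is $\Theta(T^{-2-1/p})$. By Theorem \ref{thm:unweighted}, reweighting is needed to attain it for every finite $p$. We spell out the Euclidean case.

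\begin{corollary}\label{cor}
Let $p=2$, and fix $\ell$ satisfying (A1) and (A2). The following hold for deterministic reductions, with constants depending only on $\ell$.
\begin{enumerate}
\item[(a)] Error $\varepsilon$ takes $\Theta(\varepsilon^{-2/5})$ calls in the worst case.
\item[(b)] On samples of size $n$, error $n^{-1/2}$ takes $\Theta(n^{1/5})$ calls in the worst case.
\item[(c)] For an i.i.d.\ sample, $O(n^{1/5})$ calls give excess population UBSR $O(\sqrt{\log(2/\delta)/n})$ with probability at least $1-\delta$. This is the statistical rate of \cite[Corollary 1]{RP}.
\end{enumerate}
\end{corollary}
\begin{proof}See Section \ref{pf:cor}.\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
The following lemma builds one link of the chain.

\begin{lemma}\label{lem:link}
Let $\gamma,\eta,h\in(0,\frac12]$ satisfy $\eta h=2\gamma^2$. Let $A,B\subseteq\{1,\dots,n\}$ be disjoint sets of size $M\ge d/\gamma^2$, and let $w\ge0$ satisfy $\max_Aw_i\le\min_Bw_i$. Let $\mathcal L\subseteq\R^n$ be a subspace of dimension at most $d$ that contains $\one$. Then there are vectors $a,b\perp\mathcal L$, supported on $A$ and $B$ respectively, and $\beta\in[0,1]$, such that
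\[
|a_i|\le\gamma,\qquad\sum_i|a_i|\ge\frac{\gamma M}2,\qquad-\eta\le b_i\le h,\qquad\ip w{\beta b^2-a^2}=0 .
\]
\end{lemma}
\begin{proof}
Let $a$ be a vertex of $[-\gamma,\gamma]^A\cap\mathcal L^\perp$, and let $b$ be a vertex of $[-\eta,h]^B\cap\mathcal L^\perp$. Both polytopes contain $0$. At a vertex, at most $d$ coordinates lie strictly between their bounds. Since $M\ge4d$, we get $\sum_i|a_i|\ge\gamma M/2$.

The product $(h-b_i)(b_i+\eta)$ vanishes for all but $d$ indices $i\in B$, and never exceeds $1/4$. Using $\sum_ib_i=0$, we obtain
\[
\sum_ib_i^2=M\eta h-\sum_{i\in B}(h-b_i)(b_i+\eta)\ge2M\gamma^2-\frac d4\ge M\gamma^2\ge\sum_ia_i^2 .
\]
The ordering of the weights now gives $\ip w{b^2}\ge\ip w{a^2}$, so a suitable $\beta$ exists.
\end{proof}

\paragraph{The instances.}
Set
\[
h=\tfrac12d^{-1/p},\qquad\gamma=\frac{\omega h}{192d},\qquad\eta=\frac{2\gamma^2}h\le h,\qquad M=\Big\lfloor\frac n{2d}\Big\rfloor .
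\]
The assumption on $n$ gives $n\ge4d^2/\gamma^2$, and hence $M\ge d/\gamma^2$ and $n\le3Md$. Fix disjoint blocks $I_0,\dots,I_T$ of $2M$ examples each. Suppose that each block $I_k$ is split into halves $A_k,B_k$ and carries a triple $(a_k,b_k,\beta_k)$ from Lemma \ref{lem:link}. Define $y=\frac12\one-a_0-b_0$, and let $Z$ be the matrix with columns
\[
Z_k=(\beta_{k-1}b_{k-1}-a_{k-1})+(a_k+b_k)\quad(1\le k\le T),\qquad Z_d=\beta_Tb_T-a_T .
\]
Put $X=d^{1/p}Z$ and $\vartheta=d^{1/p}\theta$, so that $X\theta=Z\vartheta$. Each row of $Z$ has at most two non-zero entries, both of size at most $h$. Hence $|x_i|_q\le|x_i|_1\le1$. Also $y\in[0,1]^n$, and $\vartheta=(1,\dots,1)$ is feasible. With the convention $\vartheta_0=1$, the residual is
\begin{equation}\label{eq:resid}
y-Z\vartheta=\tfrac12\one+e,\qquad e=-\sum_{k=0}^T\big[(\vartheta_k-\vartheta_{k+1})a_k+(\vartheta_k+\beta_k\vartheta_{k+1})b_k\big].
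\end{equation}

\paragraph{Every $\vartheta\in\R^d$ with $\vartheta_d\le0$ has error at least $\varepsilon_T$.}
At $\vartheta=(1,\dots,1)$, all residuals lie in $[-\frac12,\frac12+2\eta]$. Therefore
\[
R^*\le(\tfrac12+2\eta)^2\le\tfrac14+4\eta=\frac14+\frac{\omega\gamma}{24d}.
\]
Now let $\vartheta_d\le0$, so that $\sum_{k=0}^T|\vartheta_k-\vartheta_{k+1}|\ge1$. Counting only the examples in the sets $A_k$ gives $\|e\|_1\ge\gamma M/(2n)\ge\gamma/(6d)$. By convexity, $\ell(z)\ge s_0z+\frac{\kappa\omega}2|z|$, where $s_0$ is the mean of the two one-sided slopes at $0$. Since $(\frac12+e_i)^2-\frac14\ge e_i$ and $\sum_ie_i=0$,
\begin{equation}\label{eq:kink}
\Phi_{1/4}(Z\vartheta)\ge\frac{\kappa\omega}2\|e\|_1\ge\frac{\kappa\omega\gamma}{12d}.
\end{equation}
By \eqref{eq:root}, $R(Z\vartheta)\ge\frac14+\frac{\omega\gamma}{12d}$. The error is thus at least $\frac{\omega\gamma}{24d}=\omega^2d^{-2-1/p}/9216\ge\varepsilon_T$.

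\paragraph{The objective of a query.}
For a query $(w,u)$, let $G(\vartheta)=\ip w{(u-Z\vartheta)^2}$. For $1\le k\le T$, write $\vartheta=\vartheta_{\le k}+\vartheta_{>k}$, splitting the coordinates after the $k$th. Columns $Z_i$ and $Z_j$ with $i\le k<j$ have disjoint supports unless $(i,j)=(k,k+1)$. Hence
\begin{equation}\label{eq:split}
G(\vartheta)=G(\vartheta_{\le k})+\ip w{(Z\vartheta_{>k})^2}-2\sum_{j>k}\vartheta_j\ip{wu}{Z_j}+2\vartheta_k\vartheta_{k+1}\ip w{\beta_kb_k^2-a_k^2}.
\end{equation}
If $\vartheta$ is feasible, then so is $\vartheta_{\le k}$.

\begin{proof}[Proof of (a)]
Choose the triple on $I_0$ using $w=\one$ and $\mathcal L=\operatorname{span}\{\one\}$. This fixes $y$. When the $k$th query $(w^k,u^k)$ arrives, let $B_k$ be the half of $I_k$ with the largest weights. Apply Lemma \ref{lem:link} with $w=w^k$ and $\mathcal L=\operatorname{span}\{\one,w^1u^1,\dots,w^ku^k\}$. The columns $Z_1,\dots,Z_k$ are now fixed. Answer with a minimizer among the feasible vectors supported on the first $k$ coordinates.

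Consider the completed instance. A column $Z_j$ with $j>k$ is built from triples of index at least $k$, so it is orthogonal to $w^ku^k$. The last term of \eqref{eq:split} vanishes by the choice of $\beta_k$. Thus $G(\vartheta)\ge G(\vartheta_{\le k})$ for the $k$th query, and every answer is an exact minimizer over the whole ball.

Negating $Z_d$ changes neither $\H$ nor the validity of any answer. We negate it if the output has $\hat\vartheta_d>0$. In either case, the output predicts $Z\vartheta$ for the original $Z$ and some $\vartheta$ with $\vartheta_d\le0$. Its error is therefore at least $\varepsilon_T$.
\end{proof}

\begin{proof}[Proof of (b)]
Take one triple $(a,b,\beta)$ from Lemma \ref{lem:link} with $w=\one$ and $\mathcal L=\operatorname{span}\{\one\}$. Place a copy on each block, permuted uniformly at random and independently across blocks. Give $Z_d$ an independent random sign. First consider the run in which the $k$th answer is a minimizer supported on the first $k$ coordinates, chosen by a fixed rule from the query and $Z_1,\dots,Z_k$. In this run the $k$th query is independent of the permutations on $I_k,\dots,I_T$. The output is independent of the sign, so its error is at least $\varepsilon_T$ with probability at least $1/2$.

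If $x,z\in[-1,1]^{2M}$, $\sum_ix_i=0$ and $\pi$ is a uniform permutation, then
\[
\mathbb E\Big(\sum_iz_ix_{\pi(i)}\Big)^2\le\frac{\sum_iz_i^2\sum_ix_i^2}{2M-1}\le2n .
\]
Each of $a$, $b$ and $\beta b^2-a^2$ sums to zero. Hence every inner product in the last two terms of \eqref{eq:split} has expected absolute value $O(n^{-1/2})$. Feasible vectors satisfy $|\vartheta_j|\le d$. So for $n$ large in terms of $d$ and $\rho$, Markov's inequality shows that all $T$ answers are $\rho$-accurate with probability at least $5/6$.

Let the actual oracle give the truncated answer whenever it is $\rho$-accurate, and an exact answer otherwise. The error is then at least $\varepsilon_T$ with probability at least $\frac12-\frac16=\frac13$. Averaging over the random instance gives a fixed instance with this property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unweighted}}\label{pf:unweighted}
\begin{proof}
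Use the adversary from part (a) above, with $d=T+1$, $\gamma=\omega/(192d)$, $\eta=h=\sqrt2\gamma$, $M=\lceil d/\gamma^2\rceil$ and $n=3Md$. Since $h\le\frac12d^{-1/p}$, the rows of $X$ remain admissible.

All weights are equal, so the halves $A_k,B_k$ can be fixed in advance, and the labels may depend on them. Replace $\frac12\one$ in the definition of $y$ and in \eqref{eq:resid} by the vector that equals $\frac12$ on the sets $A_k$, equals $0$ on the sets $B_k$, and equals $(\frac14+z_0)^{1/2}$ on the remaining $Md$ examples. Here $z_0$ solves $\ell(z_0)=-\ell(-\frac14)$, and convexity gives $0<z_0\le\frac14$. With $e=0$, the UBSR would be exactly $\frac14$.

At $\vartheta=(1,\dots,1)$, the vector $e$ is supported on the sets $B_k$, and $e_i^2\le8\gamma^2$. No squared error exceeds its value at $e=0$ by more than $8\gamma^2$. Hence $R^*\le\frac14+8\gamma^2=\frac14+\frac{\omega\gamma}{24d}$.

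For any $\vartheta$, the examples outside the sets $A_k$ together contribute a non-negative amount to $\Phi_{1/4}$. If $\vartheta_d\le0$, the sets $A_k$ contribute at least $\kappa\omega\gamma/(12d)$, as in \eqref{eq:kink}. The error is then at least $\omega\gamma/(24d)=\omega^2/(4608d^2)$. The proof of part (a) forces this case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}\label{pf:sep}
Fix a stage. Put $P(c)=\mu\big(\frac1c-\frac1{2c_0}\big)$, which is non-negative on $(0,2c_0]$, and define the potential
\[
V(f,v,c)=Q(f)+\frac1n\sum_{i,j}\nu_{ij}\Big[H_{c_{ij}}(f_i-\xi_j)+P(c_{ij})\,|f^*_i-\xi_j|\Big]-F(f^*)+\|v-f^*\|^2 .
\]
It is a convex function of the state. By \eqref{eq:growth},
\begin{equation}\label{eq:V}
V(f,v,c)\ge F(f)-F(f^*)\ge\|f-f^*\|^2 .
\end{equation}

Fix a round, and let $D=f'-(1-\tau)f-\tau f^*$. We first treat a single term $(i,j)$. Write $r,\bar r,r',r^*$ for $f_i-\xi_j$, $\bar f_i-\xi_j$, $f'_i-\xi_j$ and $f^*_i-\xi_j$.

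\begin{lemma}\label{lem:term}
Every term satisfies
\begin{align*}
H_{c'}(r')+P(c')|r^*|\le{}&(1-\tau)\big[H_{\tilde c}(r)+P(\tilde c)|r^*|\big]+\tau|r^*|+sD_i\\
&+\frac{2(r'-\bar r)^2}{c_0}+10\tau\mu+\tau\big[\bar e\,(f_i^*-g_i)-h|\bar e|\big].
\end{align*}
\end{lemma}
\begin{proof}
Write $c=\tilde c$. We use $\frac1{1-\tau}-(1-\tau)\le3\tau$ and the following consequence of steps 2 and 4:
\begin{equation}\label{eq:over}
\begin{gathered}
\text{if $e\ne0$, then the term is narrow, it grows, and}\\
|r|\le c<c_0,\quad S_i=0,\quad |r'|=(1+|e|)c,\quad \sigma=\operatorname{sign}(e)=\operatorname{sign}(r').
\end{gathered}
\end{equation}
If $e=0$, then $\hat c=c$.

\emph{The Huber value.} Let $r^\circ=r'$ for a narrow term and $r^\circ=\bar r$ for a wide term. In all cases $H'_{\hat c}(r^\circ)=\sigma$. It follows that $H'_{c'}$ takes the value $\sigma$ at $r^\circ+(c'-\hat c)\sigma$. Expanding around that point, and using that $H_{c'}'$ is $1/c'$-Lipschitz, we get
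\[
H_{c'}(r')\le\sigma r'+\frac{c'}2(1-\sigma^2)+\frac{(r'-r^\circ)^2}{c'}+\frac{(c'-\hat c)^2}{c'} .
\]
We bound the last three summands.
\begin{itemize}
\item We have $\frac{c'}2(1-\sigma^2)\le(1-\tau)\frac c2(1-\sigma^2)+9\tau\mu$. This is clear if the term shrinks or $|\sigma|=1$. Otherwise $e=0$, $c'\le c/(1-\tau)$, and $\frac c2(1-\sigma^2)\le c(1-|\sigma|)<3\mu$.
\item We have $(r'-r^\circ)^2/c'\le2(r'-\bar r)^2/c_0$. The left side is zero for a narrow term, and $c'\ge c_0/2$ for a wide term.
\item We have $(c'-\hat c)^2/c'\le4\tau^2c_0\le\tau\mu$. The left side equals $\tau^2c/(1-\tau)$ if the term shrinks. If it grows, then $0\le c'-\hat c\le\tau c'$.
\end{itemize}
By \eqref{eq:huber}, $\frac c2(1-\sigma^2)\le H_c(r)-\sigma r$. By \eqref{eq:over}, $e\,(r'-(1-\tau)r)\ge ce^2$, and hence
\[
\sigma\,(r'-(1-\tau)r)\le s\,(r'-(1-\tau)r)-ce^2=sD_i+\tau\sigma r^*+\tau er^*-ce^2 .
\]
Combining these bounds gives
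\begin{equation}\label{eq:one}
H_{c'}(r')\le(1-\tau)H_c(r)+sD_i+\tau|\sigma||r^*|+\tau er^*-ce^2+\frac{2(r'-\bar r)^2}{c_0}+10\tau\mu .
\end{equation}

\emph{The penalty on the width.} We claim that
\begin{equation}\label{eq:two}
P(c')\le(1-\tau)P(c)+\tau(1-|\sigma|)-\tau|e-\bar e| .
\end{equation}
If the term shrinks, then $e=0$ and $P(c')-(1-\tau)P(c)\le3\tau\mu/c\le\tau(1-|\sigma|)$. If it grows, then $P(c')=(1-\tau)P(\hat c)\le(1-\tau)P(c)$, which settles the case $e=\bar e$. In the remaining case, $0<c|e|\le3\tau h$ and $c<c_0\le\tau h$. Then $1-c/\hat c\ge\frac12\min\{|e|,1\}$, so
\[
(1-\tau)\big(P(c)-P(\hat c)\big)\ge\frac\mu{4c}\min\{|e|,1\}=\frac{3\tau^2h}c\min\{|e|,1\}\ge\tau|e| .
\]
This proves \eqref{eq:two}.

\emph{Large overshoots.} If $\bar e\ne0$, then $ce^2\ge3\tau h|\bar e|$. Also, \eqref{eq:over} gives $|g_i-\xi_j|\le|g_i-f_i|+|r|\le2h$. Thus
\begin{equation}\label{eq:three}
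\tau\bar er^*-ce^2\le\tau\big[\bar e\,(f_i^*-g_i)-h|\bar e|\big],
\end{equation}
and this is trivial if $\bar e=0$. To finish, multiply \eqref{eq:two} by $|r^*|$, add \eqref{eq:one}, and apply \eqref{eq:three}.
\end{proof}

The next lemma shows that an undamped step contracts the potential, apart from a small additive error and a term that is linear in $f^*-g$.

\begin{lemma}\label{lem:round}
With $V=V(f,v,c)$,
\[
V(f',v',c')\le\big(1-\tfrac34\tau\big)V+10\tau\Lambda+\tau\Big[\ip E{f^*-g}-\frac h4\|E\|_1\Big].
\]
\end{lemma}
\begin{proof}
We have $D=\tau(\hat v-f^*)$ and $f'-\bar f=\tau(\hat v-v)$. Strong convexity of $Q$, convexity of the squared norm, and expansion of a square give
\begin{align*}
Q(f')&\le(1-\tau)Q(f)+\tau Q(f^*)+\ip{2f'+\phi}D-\tau\|f'-f^*\|^2,\\
\|v'-f^*\|^2&\le(1-\tau)\|\hat v-f^*\|^2+\tau\|f'-f^*\|^2,\\
\|\hat v-f^*\|^2&=\|v-f^*\|^2+2\tau^{-2}\ip{f'-\bar f}D-\tau^{-2}\|f'-\bar f\|^2 .
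\end{align*}
Substitute the third line into the second and add the first. Then add Lemma \ref{lem:term} for all terms, with weights $\nu_{ij}/n$.

The coefficient of $D$ in the sum is the gradient at $f'$ of the objective in step 3. Its inner product with $D$ is non-positive, because $f'-D\in\H$. The coefficient of $\|f'-\bar f\|^2$ is at most $2L/c_0-(1-\tau)/\tau^2\le0$. Writing $\bar E_i=\sum_j\nu_{ij}\bar e_{ij}$, we obtain
\begin{equation}\label{eq:four}
V(f',v',c')\le(1-\tau)V(f,v,\tilde c)+10\tau\Lambda+\tau\big[\ip{\bar E}{f^*-g}-h\|\bar E\|_1\big].
\end{equation}

It remains to account for step 2. Raising a width lowers $P$, and raising it to at most $|r|$ leaves the Huber value unchanged. Hence
\[
V(f,v,\tilde c)\le V+\tfrac12Lc_0\|S\|_1=V+2L^2\tau^2\|S\|_1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:V},
\[
\ip S{f^*-g}\ge h\|S\|_1-\sqrt{\|S\|_1}\,\|f-f^*\|\ge\frac h2\|S\|_1-\frac V{2h}.
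\]
Let $\zeta=8L^2\tau/h$. Multiplying by $\tau\zeta$ and rearranging gives
\[
2L^2\tau^2\|S\|_1\le\tau\Big[\ip{\zeta S}{f^*-g}-\frac h4\|\zeta S\|_1\Big]+\frac{4L^2\tau^2}{h^2}V .
\]
The last coefficient is $\frac14\tau^{2-2/p}\le\frac14\tau$, since $p\ge2$. Insert these bounds in \eqref{eq:four}, and use $E=\bar E+\zeta S$ and the triangle inequality.
\end{proof}

The online learner cancels the linear term. Define
\[
N(\Sigma)=\max_{z\in\H}\ip\Sigma z=\Big|\frac1n\sum_i\Sigma_ix_i\Big|_q\le\|\Sigma\|_1,\qquad
J=\frac{N^q}q,\qquad W(\Sigma)=J(\Sigma)-\ip\Sigma{f^*}+1 .
\]
Then $W(0)=1$, and $W\ge N^q/q-N+1\ge0$.

\begin{lemma}\label{lem:online}
The vector $g$ from step 1 satisfies, for every $\Delta\in\R^n$,
\[
W(\Sigma+\Delta)\le W(\Sigma)-\ip\Delta{f^*-g}+2\|\Delta\|_1^q+\tau .
\]
\end{lemma}
\begin{proof}
Let $\Gamma=(1+\|\Sigma\|_1)/\tau$ and $N_0=\ip\Sigma{\bar g}$. The fit $\bar g$ maximizes $\ip\Sigma z-\|z\|^2/(2\Gamma)$ over $\H$. Since $0\in\H$ and $\|z\|\le1$ on $\H$, we have $N_0\ge0$ and $N(\Sigma)-1/\Gamma\le N_0\le N(\Sigma)$. As $N(\Sigma)^{q-1}\le1+\|\Sigma\|_1$, it follows that $N_0^q/q\ge J(\Sigma)-\tau$. By convexity of $x\mapsto x^q/q$,
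\[
J(\Sigma-\Delta)\ge\frac{N_0^q}q+N_0^{q-1}\big(N(\Sigma-\Delta)-N_0\big)\ge J(\Sigma)-\tau-\ip\Delta g .
\]
For real $a,b$ and $q\in[1,2]$, we have $|a+b|^q+|a-b|^q\le2(a^2+b^2)^{q/2}\le2|a|^q+2|b|^q$. Applying this in each coordinate gives $J(\Sigma+\Delta)+J(\Sigma-\Delta)\le2J(\Sigma)+2\|\Delta\|_1^q$. Subtracting the previous display proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Let $\Delta=\alpha\tau E/\Lambda$ be the increment of $\Sigma$ in a round. Then $\|\Delta\|_1\le\tau^{1/q}$, with equality if $\alpha<1$. Since $h\ge16\tau^{1/p}$,
\[
2\|\Delta\|_1^q\le2\tau^{1/p}\|\Delta\|_1\le\frac h8\|\Delta\|_1
\qquad\text{and}\qquad
\frac h8\|\Delta\|_1\ge2\tau(1-\alpha).
\]
Let $V^+,W^+$ denote the values after the round. Convexity of $V$ and Lemmas \ref{lem:round} and \ref{lem:online} give
\begin{align*}
V^+&\le V-\alpha\tau\big(\tfrac34V-10\Lambda\big)+\Lambda\big[\ip\Delta{f^*-g}-\tfrac h4\|\Delta\|_1\big],\\
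W^+&\le W-\ip\Delta{f^*-g}+\tfrac h8\|\Delta\|_1+\tau .
\end{align*}
Therefore
\begin{equation}\label{eq:descent}
V^++\Lambda W^+\le V+\Lambda W-\tau\Lambda-\tfrac34\alpha\tau\,(V-16\Lambda).
\end{equation}

Suppose that the first round of a stage begins with $V\le96\Lambda$, so that $V+\Lambda W\le97\Lambda$. Let $V_k$ be the potential at the start of round $k$, and let $\alpha_k>0$ be its damping factor. Summing \eqref{eq:descent} over the $97/\tau$ rounds, and using $V,W\ge0$, gives $\sum_k\alpha_k(V_k-16\Lambda)\le0$. By convexity, the averaged state has $V\le16\Lambda$.

We check the supposition by induction. The first stage begins with $c_{ij}=2c_0=2L$, so
\[
V\le F(0)-F(f^*)+L^2+1\le(L+1)^2\le\Lambda .
\]
Between stages, $\mu$ and $c_0$ decrease and the widths are capped at the new value of $2c_0$. This increases neither the Huber values nor $P(c_{ij})$. Meanwhile, $\Lambda$ decreases by the factor $2^{2+1/p}<6$. So the next stage also begins with $V\le96\Lambda$.

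By \eqref{eq:V}, the output has excess at most $16\Lambda=768L^22^{-m(2+1/p)}$. Each round makes two calls, so the total is $194\sum_{k=1}^m2^k\le388\cdot2^m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
\begin{proof}
Fix $t\in\R$ and $\delta\in(0,1]$. By (A1), $z\mapsto\ell(z-t)-z$ is convex with slopes in $[0,\kappa-1]$. Hence
\[
x\mapsto\ell\big((y_i-x)^2-t\big)-(y_i-x)^2
\]
is convex and $4(\kappa-1)$-Lipschitz on $[-1,1]$. On a fine enough grid $\{\xi_j\}$, its piecewise linear interpolant exceeds it by between $0$ and $\delta/6$. The interpolant equals a constant plus $\phi_i'x+\sum_j\nu_{ij}|x-\xi_j|$, where $\nu_{ij}$ is half the jump in slope at $\xi_j$ and $\phi_i'$ is the mean of the first and last slopes. Both $|\phi'_i|$ and $\sum_j\nu_{ij}$ are at most $4(\kappa-1)$. This gives \eqref{eq:F} with $\phi_i=\phi_i'-2y_i$ and $L=4\kappa$. By Theorem \ref{thm:sep}, we can minimize $\Phi_t$ over $\H$ to within $\delta/3$ using $O((\kappa^2/\delta)^{1/(2+1/p)})$ calls.

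We maintain $f\in\H$ with $R(f)\le R^*+\delta$, starting from $f=0$ and $\delta=1$. Put $t=R(f)-2\delta/3$, and compute $f'$ with $\Phi_t(f')\le\min_\H\Phi_t+\delta/3$. If $t<R^*$, then $R(f)<R^*+2\delta/3$. If $t\ge R^*$, then $\min_\H\Phi_t\le0$, and \eqref{eq:root} gives
\[
R(f')\le t+\delta/3=R(f)-\delta/3\le R^*+2\delta/3 .
\]
We keep the better of $f$ and $f'$, replace $\delta$ by $2\delta/3$, and stop once $\delta\le\varepsilon$. The numbers of calls are bounded by a geometric series with sum $O((\kappa^2/\varepsilon)^{1/(2+1/p)})$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}
\begin{proof}
Part (a) and the upper bound in (b) follow from Theorems \ref{thm:lower} and \ref{thm:upper}. For the lower bound in (b), suppose $d=T+1\le cn^{1/5}$, where $c$ is small in terms of $\omega$. Then $n\ge10^6\omega^{-2}d^5$ and $\varepsilon_T>n^{-1/2}$, so Theorem \ref{thm:lower}(a) applies.

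For (c), fix $t$. The loss $\ell((y-\theta^\top x)^2-t)$ is $4\kappa$-Lipschitz in the prediction, and its values lie in an interval of length $4\kappa$. The Rademacher bound for norm-bounded linear classes \cite{BM} then states that, with probability $1-\delta/2$, its sample and population means differ by at most $\delta_n=C'\kappa\sqrt{\log(2/\delta)/n}$ for all $|\theta|_2\le1$.

Let $t^*$ be the optimal population UBSR, and apply this bound at $t^*$ and at $t'=t^*+\delta_n+n^{-1/2}$. The first application and \eqref{eq:root} give $R^*\le t^*+\delta_n$. So a feasible model $f$ with error at most $n^{-1/2}$ has $\Phi_{t'}(f)\le0$. The second application shows that its population UBSR is at most $t'+\delta_n$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We determined how far the black-box reduction of \cite{RP} extends to solvers for weighted least squares. For Euclidean norm-bounded linear models and a utility with a kink at the threshold, geometric convergence is lost, and the optimal deterministic rate is $T^{-5/2}$. Attaining this rate requires reweighting. Our bounds match in $T$ but not in their dependence on $\kappa$. The lower bounds concern reductions that access the features only through the solver and return a linear model. It remains open whether randomization helps when the solver is exact.

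\end{document}
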